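\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Latency-Optimal Scheduling Algorithms for\\ Online Learning with Delayed Labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online predictor often has to answer many requests before the first label comes back. A label delay of $\tau$ rounds multiplies the adversarial regret by $\sqrt\tau$. The known way to remove this factor shuffles the stream in a buffer of order $\tau^2$ requests, and it has been open how much buffering is needed. We determine the trade-off between waiting and regret. For every binary class of Littlestone dimension $d$, every horizon $T\ge\tau d$, and every budget $B\le\tau/32$ on the mean waiting time or on the number of buffer slots, the minimax regret is
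\[
\Theta\Bigl(\sqrt{dT}+\min\bigl\{\sqrt{\tau dT},\ \tau^2d/B\bigr\}\Bigr).
\]
Thus a single buffer slot makes the cost of delay additive, and the undelayed rate is attainable with a mean waiting time that tends to zero. We prove matching bounds of the same form for expert advice and for multi-armed bandits. The upper bounds come from a reduction that couples a delayed learner to an undelayed one through a few randomly deferred answers. For general problems with symmetric linear rewards, we show that the cost of delay is governed by the minimax approximate regret, which also identifies problems where a small buffer cannot help.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} online learning, delayed feedback, scheduling algorithms, Littlestone dimension, multi-armed bandits

\section{Introduction}

Online prediction systems, such as click predictors and fraud filters, learn from labels that arrive well after the predictions are made. Suppose each label returns $\tau$ rounds after its request is answered. On i.i.d.\ data, this typically adds a term to the regret that does not grow with the horizon $T$. On adversarial data, it raises the regret from order $\sqrt T$ to order $\sqrt{\tau T}$ \citep{weinberger,joulani}. The latter bound assumes that each request is answered on arrival. A server with a buffer can also decide \emph{when} to answer, and we study what this freedom is worth.

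\citet{shamir} showed that reordering the requests helps. Their algorithm shuffles blocks of $M\ge\tau$ requests and has regret $O(\sqrt T(1+\tau/\sqrt M))$, which reaches the undelayed rate when $M$ is of order $\tau^2$. They also proved that moving requests by less than $\tau/3$ positions does not help. They left open how much reordering is needed, and conjectured that $O(\tau)$ positions are still too few. More recently, \citet{bernasconi} obtained an additive cost of delay when the whole stream is shuffled. Table~\ref{tab:summary} compares these guarantees.

\begin{table}[ht]
\centering\small
\caption{Scheduling rules for two experts with label delay $\tau$. Section~\ref{sec:existing} discusses the earlier rules.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Rule & Buffer & Mean wait & Regret\\
\midrule
No waiting \citep{weinberger} & $0$ & $0$ & $\Theta(\sqrt{\tau T})$\\
Block shuffling \citep{shamir} & $\Theta(M)$ & $\Theta(M)$ & $O(\sqrt T(1+\tau/\sqrt M))$\\
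Full shuffling \citep{bernasconi} & $\Theta(T)$ & $\Theta(T)$ & $\widetilde O(\sqrt T+\tau)$\\
Sparse deferral (Theorem~\ref{thm:main}) & $\lceil B\rceil$ & $\le B$ & $O(\sqrt T+\tau^2/B)$\\
\bottomrule
\end{tabular}
\end{table}

Shamir and Szlak motivate reordering by buffering, and measure it by the largest displacement of a request. That measure does not distinguish a server that holds back one request from a server that holds back all of them. We measure the buffering itself and ask:
\begin{quote}
\emph{What is the smallest regret attainable with a given buffer size or mean waiting time, and which scheduling algorithms attain it?}
\end{quote}

We answer this up to universal constants, for all budgets up to a constant fraction of the delay. The optimal schedule, which we call \textbf{sparse deferral}, answers nearly every request on arrival and makes a few random requests wait $\tau$ rounds. One buffer slot is enough to replace the factor $\sqrt\tau$ by an additive term.

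It is not obvious that this should work. A deferred request learns the labels of its predecessors, but on adversarial data these say nothing about its own label. We use the deferred answer to move the \emph{expected} prediction toward that of a simulated learner without delay. On each example, either the expected prediction is at least as good as the simulated one, or the deferred answer is exactly right. Examples of the first kind train the simulated learner. Examples of the second kind train a delayed learner, whose regret is paid for by those exact answers.

The results are as follows.
\begin{itemize}
\item Matching upper and lower bounds for every binary class of finite Littlestone dimension (Theorem~\ref{thm:main}). The lower bound allows adaptive scheduling and constrains only the average backlog.
\item For every online learnable class with binary labels, a one-slot algorithm whose regret is $1+o(1)$ times the undelayed minimax regret (Corollary~\ref{cor:learnable}).
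\item A proof that first-come-first-served buffers and fixed timetables gain at most a constant factor (Proposition~\ref{prop:existing}).
\item A two-sided bound for all problems with symmetric linear rewards (Theorem~\ref{thm:general}), with tight rates for experts and for the Euclidean ball, and an example where small buffers fail.
\item The minimax trade-off under bandit feedback, with no logarithmic gap (Theorem~\ref{thm:bandit}).
\end{itemize}

\subsection{Background}

\textbf{Learning with delay.} \citet{weinberger} handle a fixed delay by interleaving $\tau$ copies of an undelayed learner, a device we also use. \citet{mesterharm} studies classification with delayed labels, and \citet{joulani} and \citet{ryab26} give general reductions. For $K$-armed bandits without waiting, the minimax regret is $\Theta(\sqrt{KT}+\sqrt{\tau T\ln K})$ \citep{cesa16,zimmert}. \citet{ryab25} consider a different scheduling constraint, which limits how many answered rounds can be tracked for feedback.

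\textbf{Online classification.} The dimension of \citet{littlestone} characterizes online learnability of binary classes. Without delay, the agnostic regret is $\Theta(\sqrt{dT})$ \citep{bendavid,alon}. Our base learners use backward induction in the manner of \citet{cesa97} and \citet{rakhlin12}. They are built on trees of variable depth, as in the randomized Littlestone dimension of \citet{filmus}.

\textbf{Hints and approximate regret.} A few hints about the current loss can reduce regret substantially \citep{bhaskara}. In particular, \citet{russo} show that $k$ queries revealing the current best action give regret $\Theta(\min\{\sqrt T,T/k\})$ for a fixed number of experts. The delay term in our bounds has the same shape, and our slow learners exploit the same effect. In its general form, this is the low approximate regret property of \citet{foster}. Our learner, however, has no oracle and sees no label before answering. The main step is to show that deferral can stand in for such an oracle, at the price of the undelayed regret.

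\section{Delayed Online Learning Setup}\label{sec:setup}

We begin with binary labels. Section~\ref{sec:general} treats other losses and bandit feedback.

\subsection{Requests, answers and labels}

Let $\cX$ be a set of instances and let $\cH\subseteq[-1,1]^{\cX}$ be a nonempty class. We call $\cH$ \emph{binary} if its members take values in $\{-1,1\}$. An oblivious adversary fixes examples $(x_i,y_i)\in\cX\times\{-1,1\}$ for $i=1,\dots,T$. The learner knows $T$ and the integer delay $\tau\ge1$. Each round $t=1,2,\dots$ has three steps.
\begin{enumerate}
\item \textbf{Feedback.} The labels of the requests answered in round $t-\tau$ are revealed.
\item \textbf{Arrival.} If $t\le T$, request $t$ arrives and $x_t$ is revealed.
\item \textbf{Service.} The learner answers any subset of the pending requests. The answer to request $i$ is an irrevocable number $\hat y_i\in[-1,1]$.
\end{enumerate}
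Each request $i$ must be answered in some round $t_i\ge i$. The delay starts at $t_i$, so a request cannot wait for its own label. The loss is $|\hat y_i-y_i|=1-y_i\hat y_i$, which is twice the mistake probability of a random sign with mean $\hat y_i$. The regret is
\[
\Reg=\sup_{h\in\cH}\sum_{i=1}^T y_ih(x_i)-\E\sum_{i=1}^T y_i\hat y_i .
\]
Ordinary online learning is the case $\tau=1$ with $t_i=i$.

\subsection{The latency budget}

The \emph{backlog} $Q_t$ is the number of requests pending at the end of round $t$. A learner is \emph{$B$-admissible} if, on every input,
\begin{equation}\label{eq:budget}
\frac1T\sum_{t=1}^T\E Q_t\le B .
\end{equation}
Here $B>0$ may be less than one. Each of the following constraints implies \eqref{eq:budget}.

\textbf{Mean waiting time constraint.} The learner satisfies $\frac1T\sum_i\E(t_i-i)\le B$. This suffices because $\sum_{t\ge1}Q_t=\sum_i(t_i-i)$.

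\textbf{Buffer size constraint.} The learner has $B$ slots, meaning that $B$ is an integer and $Q_t\le B$ always.

\subsection{Learning without delay}

An \emph{instance tree} is a finite tree in which each internal node carries an instance and has two children, indexed by $\pm1$. Independent uniform signs $\sigma_1,\sigma_2,\dots$ select a path from the root to a leaf. Write $N$ for its length and $x_1,\dots,x_N$ for its instances. For $p\in[0,1)$, define
\begin{equation}\label{eq:S}
S_p(n)=\sup_{\text{trees of depth}\le n}\ \E\Bigl[\sup_{h\in\cH}\sum_{t=1}^N\sigma_th(x_t)-pN\Bigr],
\qquad R_0(n)=S_0(n).
\end{equation}
The tree with no internal node is allowed, so $0\le S_p(n)\le R_0(n)$.

\begin{lemma}[Base learners]\label{lem:base}
Let $p\in[0,1)$ and $n\ge1$.

\noindent(a) There is a deterministic undelayed learner whose predictions $u_t\in[-1,1]$ satisfy, on every sequence of at most $n$ examples,
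\[
\sup_{h\in\cH}\sum_t y_th(x_t)-\sum_t\bigl[(1-p)y_tu_t+p\bigr]\le S_p(n).
\]
(b) If $R_0(m)\le pm$ for some integer $m\ge1$, then $S_p(n)\le pm$ for all $n$.
\end{lemma}

The proof is in Appendix~\ref{app:base}. We call the learner in (a) the \emph{$(p,n)$-learner}. It is scored as if a fraction $p$ of each prediction were replaced by the true label.

The quantity $R_0(n)$ is the sequential Rademacher complexity \citep{rakhlin15}. It equals the ordinary minimax regret: part (a) gives one direction, and random labels along a tree give the other.

The \emph{Littlestone dimension} of a binary class is the largest depth $d$ of a complete instance tree that is \emph{shattered}. This means that for each path $\sigma\in\{-1,1\}^d$, some $h_\sigma\in\cH$ takes the value $\sigma_j$ on the $j$th instance of the path, for every $j$. We use the theorem of \citet{alon} that, for a universal constant $C_0$, every such class satisfies
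\begin{equation}\label{eq:alon}
R_0(n)\le C_0\sqrt{dn}\qquad\text{for all }n.
\end{equation}

\section{Sparse Deferral and Latency-Optimal Scheduling}\label{sec:main}

\subsection{The sparse deferral algorithm}\label{sec:algorithm}

The algorithm has two parameters, an integer $L\ge1$ and a probability $\theta\in(0,1)$. Put $p=(1-\theta)/L$.

\textbf{Schedule.} Draw $J$ uniformly from $\{0,\dots,L-1\}$ and draw bits $\xi_1,\dots,\xi_T$ with mean $\theta$, all independently. Request $i$ is a \emph{training request} if $\xi_i=1$. It is \emph{deferred} if $\xi_i=0$ and $i\equiv J\pmod L$, which happens with probability $p$. A deferred request is answered in round $i+\tau$. Every other request is answered on arrival.

\textbf{State.} The algorithm keeps one \emph{fast} learner, which is a $(0,T)$-learner. It also keeps $\tau$ \emph{slow} learners, which are $(p,\lceil T/\tau\rceil)$-learners indexed by the residues modulo $\tau$. The state of a learner is the list of examples fed to it. Asking it for a prediction does not change its state.

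\textbf{Dynamics.} The following steps are carried out for $i=1,\dots,T$, each as soon as its inputs are available.
\begin{enumerate}
\item \textbf{Prediction.} Let $u_i$ and $z_i$ be the predictions on $x_i$ of slow learner $i\bmod\tau$ and of the fast learner, given the updates from requests before $i$.
\item \textbf{Correction.} Let $v_i$ be the point of $[-1,1]$ closest to $(z_i-(1-p)u_i)/p$, and set
\[
w_i=(1-p)u_i+pv_i .
\]
\item \textbf{Answer.} Answer $v_i$ if request $i$ is deferred, and $u_i$ otherwise.
\item \textbf{Update.} If $\xi_i=1$, feed $(x_i,y_i)$ to exactly one learner: the fast learner if $y_iw_i\ge y_iz_i$, and slow learner $i\bmod\tau$ otherwise.
\end{enumerate}
The answers are ready in time. Training requests never wait, so the updates for requests $1,\dots,j$ can be completed in round $j+\tau$. The value $u_i$ needs only the updates up to request $i-\tau$, and $v_i$ needs only those up to request $i-1$.

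\subsection{The optimal trade-off}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\cH$ be a binary class of Littlestone dimension $d\ge1$, let $T\ge\tau d$ and $0<B\le\tau/32$, and put
\[
\Psi=\sqrt{dT}+\min\Bigl\{\sqrt{\tau dT},\ \frac{\tau^2d}{B}\Bigr\}.
\]

\noindent(a) \textbf{(Lower bound.)} Every $B$-admissible learner has $\Reg\ge c\Psi$ on some input.

\noindent(b) \textbf{(Achievability.)} Sparse deferral with $L=\lceil\tau/B\rceil$ and $\theta=1/2$ has $\Reg\le C\Psi$ on every input. It uses at most $\lceil B\rceil$ slots. Each request waits at most $\tau$ rounds, and at most $B$ rounds in expectation.
\end{theorem}

The minimax regret is therefore $\Theta(\Psi)$ under the mean waiting time constraint and, for integer $B$, under the buffer size constraint. We note three consequences.
\begin{enumerate}
\item \textbf{One slot makes delay additive.} With one slot the regret is $O(\sqrt{dT}+\tau^2d)$. For $\tau\ge32$ and $T\ge\tau^3d$, both terms are necessary.
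\item \textbf{The required latency vanishes.} For large $T$, a mean wait of $\tau^2\sqrt{d/T}$ gives regret $O(\sqrt{dT})$. Conversely, regret at most $A\sqrt{dT}$ with $A<c\sqrt\tau$ forces $B\ge(c/A)\tau^2\sqrt{d/T}$ within the range of the theorem.
\item \textbf{There is a smallest useful budget.} A budget below $\tau^{3/2}\sqrt{d/T}$ improves on immediate answers by at most a constant factor. Between the two thresholds, the product of the regret and the budget is of order $\tau^2d$.
\end{enumerate}
We outline the argument here. The full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{proof}[Proof sketch]
\textbf{Part (a).} The adversary walks down a shattered tree, using one phase for each level. Within a phase, a few random blocks of $\tau$ requests carry a common sign, and the other labels are noise. To profit from a block, the learner must keep requests pending before it knows whether that block carries a sign. The budget allows this for a fraction $O(B/\tau)$ of the relevant requests. With about $k$ signed blocks per phase, the comparator gains $\Omega(\tau d\sqrt k)$ and the learner gains $O(Bdk)$. Optimizing $k$ gives the second term of $\Psi$. A testing argument gives the first.

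\textbf{Part (b).} Given the earlier training bits, the expected answer is $w_i$. If $y_iw_i<y_iz_i$, the correction was clipped on the side of the true label, so $v_i=y_i$. Then $y_iw_i=(1-p)y_iu_i+p$, which is exactly the score in Lemma~\ref{lem:base}(a). Hence each slow learner contributes at most $S_p(\lceil T/\tau\rceil)=O(d/p)$. On all other training requests, $w_i$ is at least as good as the fast learner's prediction.
\end{proof}

\subsection{Extension to all learnable classes}

The reduction does not use the Littlestone dimension.

\begin{proposition}\label{prop:reduction}
For every class $\cH\subseteq[-1,1]^{\cX}$, sparse deferral satisfies $Q_t\le\lceil\tau/L\rceil$, $\E Q_t\le p\tau$, $\E(t_i-i)=p\tau$, and
\[
\Reg\le\frac1\theta\Bigl(R_0(T)+\tau S_p(\lceil T/\tau\rceil)\Bigr).
\]
\end{proposition}

It also preserves the leading constant.

\begin{corollary}\label{cor:learnable}
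Suppose $|\cH|\ge2$ and $R_0(n)=o(n)$, and fix $\tau$. As $T\to\infty$, there are one-slot learners with mean waiting time $o(1)$ and regret at most $(1+o(1))R_0(T)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}.

\section{Latency and Regret of Existing Scheduling Rules}\label{sec:existing}

Sparse deferral lets a few requests be overtaken many times, and it picks them at random. We now compare it with other natural rules.

\textbf{First-come-first-served buffering.} This rule answers requests in arrival order. With $B$ slots, at most $B-1$ later requests can queue behind a pending one. Answering on arrival is a special case.

\textbf{Fixed timetables.} Here the answer times $t_i$ are deterministic and do not depend on the input. An example is deferring every $L$th request from a known starting point.

\begin{proposition}\label{prop:existing}
Let $\cH$ be binary with Littlestone dimension $d\ge1$, and let $T\ge\tau d$. Whatever predictions it makes, a learner has worst-case regret $\Omega(\sqrt{\tau dT})$ if it uses either (i) first-come-first-served buffering with at most $\tau/2$ slots, or (ii) a fixed $(\tau/32)$-admissible timetable.
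\end{proposition}

The proof is in Appendix~\ref{app:lower}. Under the first rule, no request waits long enough to see recent labels. Under the second, the adversary knows which requests will wait and gives them pure noise.

\textbf{Shuffling.} A uniformly shuffled block of $M$ requests can be served in its new order only if a constant fraction of the requests wait $\Omega(M)$ rounds. The guarantee of \citet{shamir} therefore uses a buffer and a mean wait of order $\tau^2$ to reach regret $O(\sqrt T)$, however long the horizon. For two experts and $T\ge\tau^4$, sparse deferral reaches that rate with one slot and a mean wait of $\tau^2/\sqrt T$.

\section{Latency Optimality for General Online Problems}\label{sec:general}

We next identify the property of a learning problem that makes waiting useful. We then apply the result to standard examples, treat bandit feedback, and give a problem on which a small buffer does not help.

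\subsection{Symmetric linear rewards}

Let $U$ and $\cG$ be nonempty compact convex subsets of a Euclidean space, with $\cG=-\cG$, and let $\cH\subseteq U^{\cX}$. Request $i$ has an instance $x_i$ and a reward vector $g_i\in\cG$. An answer $a_i\in U$ earns $\ip{g_i}{a_i}$, and $g_i$ is revealed $\tau$ rounds after the answer. The regret is $\sup_h\sum_i\ip{g_i}{h(x_i)}-\E\sum_i\ip{g_i}{a_i}$.

Write $\opt(g)=\max_{a\in U}\ip ga$. For $p\in[0,1]$, define
\[
V_p(n)=\inf\ \sup_{(x_t,g_t)_{t\le n}}\ \sup_{h\in\cH}\ \sum_{t=1}^n\Bigl[\ip{g_t}{h(x_t)}-(1-p)\ip{g_t}{u_t}-p\,\opt(g_t)\Bigr],
\]
where the infimum is over deterministic undelayed learners with predictions $u_t\in U$. In terms of the nonnegative losses $\opt(g)-\ip ga$, the sum is $1-p$ times the learner's loss, minus the loss of $h$. So $V_p$ is the minimax \emph{approximate regret}. It is nonincreasing in $p$, and $V_0$ is the ordinary minimax regret.

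\begin{theorem}\label{thm:general}
Let $0<B\le\tau\le T$. Let $R^*$ be the minimax regret over learners that satisfy $\E Q_t\le B$ for every $t\le T$ and every input. Then
\[
\tau\,V_{B/\tau}(\lfloor T/\tau\rfloor)\ \le\ R^*\ \le\ 4V_0(T)+2\tau\,V_{B/(4\tau)}(\lceil T/\tau\rceil).
\]
The upper bound needs only $\lceil B\rceil$ slots.
\end{theorem}

Apart from the undelayed term $V_0(T)$, the two sides differ only in constants and rounding.

\begin{proof}[Proof sketch]
For the lower bound, the adversary repeats each example $\tau$ times. In expectation, at most $B$ of the copies can be answered with knowledge of their reward. For the upper bound, we replace clipping by a zero-sum game. Its saddle point supplies the deferred answer $v_i$ and a surrogate reward $\mu_i$ for which $v_i$ is optimal. A slow learner receives $\mu_i$, and the fast learner receives the residual $g_i-\mu_i$. Appendix~\ref{app:general} has the details.
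\end{proof}

\begin{corollary}\label{cor:examples}
Let $0<B\le\tau/32$ and $T\ge\tau d$. The minimax regret of $B$-admissible learners against constant actions is $\Theta(\Psi)$, with $\Psi$ as in Theorem~\ref{thm:main}, in both of the following problems:
\begin{enumerate}
\item[(i)] $K\ge2$ experts, where $U$ is the simplex, $\cG=[-1,1]^K$ and $d=\lfloor\log_2K\rfloor$;
\item[(ii)] linear optimization where $U=\cG$ is a Euclidean unit ball of any dimension, and $d=1$.
\end{enumerate}
\end{corollary}

\subsection{Multi-armed bandits}

Now request $i$ has a loss vector $\ell_i\in[0,1]^K$. The learner answers with an arm $A_i$ and observes only $\ell_{i,A_i}$, after $\tau$ further rounds. The regret is $\E\sum_i\ell_{i,A_i}-\min_a\sum_i\ell_{i,a}$.

\begin{theorem}\label{thm:bandit}
Let $K\ge2$, $T\ge\max\{K,\tau\log_2K\}$ and $0<B\le\tau/32$. The minimax regret of $B$-admissible learners is
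\[
\Theta\Bigl(\sqrt{KT}+\min\Bigl\{\sqrt{\tau T\ln K},\ \frac{\tau^2\ln K}{B}\Bigr\}\Bigr).
\]
It is attained with the schedule of Theorem~\ref{thm:main}(b).
\end{theorem}

The algorithm chooses the surrogate rewards itself, so the slow learners have full information. This is why the delay term depends on $K$ only through $\ln K$. The difficulty is that the fast learner must learn from arms drawn by the slow learners. We truncate its importance weights, and let the zero-sum game absorb the resulting bias. The proof is in Appendix~\ref{app:bandit}.

\subsection{Small buffers can fail: a box example}

Let $n=\lfloor T/\tau\rfloor$ and $U=[-n^{-1/2},n^{-1/2}]^n$. Let $\cG$ be the Euclidean unit ball and let the comparators be the constant actions. Since $U$ lies in the unit ball, the undelayed regret is $O(\sqrt T)$ \citep{zinkevich}.

In the game defining $V_p(n)$, choose $g_t$ to be plus or minus the $t$th coordinate vector, with the sign that makes $\ip{g_t}{u_t}\le0$. One corner of $U$ earns $\opt(g_t)=n^{-1/2}$ in every round. Thus $V_p(n)\ge(1-p)\sqrt n$, and Theorem~\ref{thm:general} gives
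\[
R^*\ge(\tau-B)\sqrt{\lfloor T/\tau\rfloor}.
\]
Even $\tau/2$ slots leave the regret at $\Omega(\sqrt{\tau T})$. On the ball that contains this box, one slot gives $O(\sqrt T+\tau^2)$.

\paragraph{Design principle: check the approximate regret.} Bounds on the diameter and on the rewards do not determine the value of a buffer. In the box, the comparator is optimal on every request, so a deferred answer can never make up for an earlier loss. A small buffer is useful when the undelayed problem has a good approximate regret bound.

\section{Extension to One Answer per Round}\label{sec:perm}

Our server sometimes answers two requests in one round. In the model of \citet{shamir}, the learner instead draws a permutation $\pi$ in advance and answers request $i$ in round $\pi(i)$. The upper bounds carry over.

\begin{proposition}\label{prop:perm}
Any of our algorithms, run with delay parameter $\tau+1$ and $L\ge\tau+2$, can be implemented under delay $\tau$ by a permutation with $-1\le\pi(i)-i\le\tau+1$. At most one answer changes.
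\end{proposition}

\begin{proof}
For each deferred $i\le T-\tau-1$, set $\pi(i)=i+\tau+1$ and $\pi(j)=j-1$ for $i<j\le i+\tau+1$. These intervals are disjoint because $L\ge\tau+2$. Leave all other requests in place. At most one deferred request is left in place, and we answer it arbitrarily.

A training request $j$ has $\pi(j)\le j$, so its feedback is available by round $j+\tau$. A request $i$ that is not deferred needs the training feedback up to index $i-\tau-1$. This is available by round $i-1\le\pi(i)$. A deferred request $i$ that was moved needs it up to index $i-1$. This is available by round $i+\tau-1\le\pi(i)$.
\end{proof}

The lower bound of \citet{shamir} uses linear losses on $[-1,1]$. For that problem, Proposition~\ref{prop:perm} with $L=\tau+2$ and the bounds of Appendix~\ref{app:general} give regret $O(\sqrt T+\tau^2)$. Their lower bound for this problem therefore does not extend to all windows of size $O(\tau)$, even if no request may advance by more than one position. (Their delay parameter is our $\tau-1$.)

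\section{Future Directions and Conclusion}

We have determined how regret trades against waiting under delayed feedback, for Littlestone classes, experts, the Euclidean ball and multi-armed bandits. In each case a sparse random set of deferred requests is optimal, and one buffer slot makes the cost of delay additive. For general symmetric linear rewards, that cost is governed by approximate regret. Our results leave the following questions open.
\begin{itemize}
\item \textbf{Large budgets.} Theorem~\ref{thm:main} assumes $B\le\tau/32$. If $T\ge\tau^2d$, its proof shows that the regret stays at $\Theta(\sqrt{dT})$ for $\tau/32\le B\le\lfloor T/d\rfloor/32$. We do not determine the regret for still larger budgets, or for $B>\tau/32$ at shorter horizons.
\item \textbf{Visible buffers.} Our adversary is oblivious. An adversary that watches the buffer can learn the offset $J$, so a different schedule would be needed.
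\item \textbf{Unequal delays.} The upper bounds hold whenever all delays are at most $\tau$, since early labels can be set aside. We do not know the trade-off in terms of the total delay.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:base} (Base Learners)}\label{app:base}

\textbf{Part (a).} For a bounded function $F:\cH\to\R$, put
\[
\Phi_k(F)=\sup_{\text{trees of depth}\le k}\E\Bigl[\sup_{h\in\cH}\Bigl(F(h)+\sum_{t=1}^N\sigma_th(x_t)\Bigr)-pN\Bigr].
\]
Then $\Phi_n(0)=S_p(n)$ and $\Phi_k(F)\ge\sup_hF(h)$.

Suppose $k\ge1$ steps remain, $F(h)$ is the sum of $y_sh(x_s)$ over the past examples, and the new instance is $x$. Let $F_\pm(h)=F(h)\pm h(x)$, and set
\[
\alpha=\Phi_{k-1}(F_+)-\Phi_k(F)-p,\qquad \beta=\Phi_k(F)+p-\Phi_{k-1}(F_-).
\]
Joining two trees under a root labeled $x$ shows that
\[
\Phi_k(F)\ge\tfrac12\Phi_{k-1}(F_+)+\tfrac12\Phi_{k-1}(F_-)-p,
\]
so $\alpha\le\beta$. Also $\Phi_{k-1}(F_\pm)\le\Phi_k(F)+1$, so $\alpha\le1-p$ and $\beta\ge-(1-p)$. Hence some $u\in[-1,1]$ satisfies $\alpha\le(1-p)u\le\beta$. The learner predicts the smallest such $u$. For either label $y$,
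\[
\Phi_{k-1}(F_y)\le\Phi_k(F)+(1-p)yu+p .
\]
Summing this inequality over the sequence proves (a).

\textbf{Part (b).} Fix a tree, and cut the random path into consecutive pieces of $m$ steps, the last possibly shorter. The supremum over $h$ of the whole sum is at most the sum of the suprema over the pieces. Whether a piece is nonempty is determined by the signs before it. Given those signs, the piece is a random path in a tree of depth at most $m$. Therefore
\[
\E\sup_h\sum_{t=1}^N\sigma_th(x_t)\le R_0(m)\,\E\lceil N/m\rceil\le pm+p\,\E N .
\]
Subtracting $p\,\E N$ proves (b). \qed

\section{Proof of Theorem~\ref{thm:main} Part (b)}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
\textbf{Step 1: Latency.} The requests pending after round $t$ are the deferred ones with index in $(t-\tau,t]$. At most $\lceil\tau/L\rceil$ of these indices are congruent to $J$ modulo $L$. Each request is deferred with probability $p$, and then waits $\tau$ rounds. This gives the three latency claims.

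\textbf{Step 2: A pathwise bound.} Fix $h\in\cH$ and all the random bits. Lemma~\ref{lem:base}(a) holds for every sequence. It therefore applies to the subsequence fed to each learner, even though that subsequence is selected using the labels.

On requests fed to the fast learner, $y_iw_i\ge y_iz_i$. Their total contribution to $\sum_iy_i(h(x_i)-w_i)$ is thus at most $R_0(T)$.

On a request fed to a slow learner, $y_iw_i<y_iz_i$. If $y_i=1$, this says $v_i<(z_i-(1-p)u_i)/p$, which forces $v_i=1$. Likewise $y_i=-1$ forces $v_i=-1$. In both cases $y_iw_i=(1-p)y_iu_i+p$. Each slow learner receives at most $\lceil T/\tau\rceil$ examples, so its requests contribute at most $S_p(\lceil T/\tau\rceil)$. Altogether,
\begin{equation}\label{eq:pathwise}
\sum_{i=1}^T\xi_i\,y_i\bigl(h(x_i)-w_i\bigr)\le R_0(T)+\tau S_p(\lceil T/\tau\rceil).
\end{equation}

\textbf{Step 3: Averaging.} For a fixed input, the pair $(u_i,v_i)$ is a function of $\xi_1,\dots,\xi_{i-1}$. It is therefore independent of $(\xi_i,J)$. It follows that $\E\hat y_i=\E w_i$ and
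\[
\E\bigl[\xi_i\,y_i(h(x_i)-w_i)\bigr]=\theta\,\E\bigl[y_i(h(x_i)-\hat y_i)\bigr].
\]
Take expectations in \eqref{eq:pathwise}, divide by $\theta$, and take the supremum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
With $L=\lceil\tau/B\rceil$ and $\theta=1/2$, any $B\le\tau$ gives
\begin{equation}\label{eq:p}
\frac{B}{4\tau}\le p\le\frac{B}{2\tau},\qquad \lceil\tau/L\rceil\le\lceil B\rceil .
\end{equation}
The latency claims follow from Proposition~\ref{prop:reduction}.

By \eqref{eq:alon}, the integer $m=\lceil C_0^2d/p^2\rceil$ satisfies $R_0(m)\le pm$. Lemma~\ref{lem:base}(b) then gives $S_p(n)\le(C_0^2+1)d/p$ for all $n$. We also have $S_p(n)\le C_0\sqrt{dn}$ and $\lceil T/\tau\rceil\le2T/\tau$. Proposition~\ref{prop:reduction} yields
\[
\Reg\le2C_0\sqrt{dT}+2\min\bigl\{C_0\sqrt{2\tau dT},\ 4(C_0^2+1)\tau^2d/B\bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learnable}]
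Two members of $\cH$ differ at some instance. Repeating that instance in \eqref{eq:S} shows that $R_0(T)\to\infty$.

Fix $\delta\in(0,1)$ and take $L=\tau$ and $\theta=1-\delta$. The algorithm then uses one slot and has mean wait $\delta$. Since $R_0(n)=o(n)$, Lemma~\ref{lem:base}(b) bounds $S_p(n)$ uniformly in $n$. So the worst-case regret divided by $R_0(T)$ has limit superior at most $1/(1-\delta)$. Now let $\delta$ tend to zero sufficiently slowly with $T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} Part (a)}\label{app:lower}

We give two random inputs, one for each term of $\Psi$. A lower bound on the average regret implies the same bound for some fixed input.

\subsection{Common structure}

Fix a shattered tree of depth $d$. As in \citet{bendavid}, each input has $d$ phases and follows a random path $\sigma$ in this tree. All requests in phase $j$ carry the $j$th instance of the path, which depends only on $\sigma_1,\dots,\sigma_{j-1}$. The comparator is $h_\sigma$. Requests after the last phase have a fixed instance and independent uniform labels, so they contribute zero in expectation. We use two observations.

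\textbf{An answer does not depend on its own label.} Fix the learner's random seed, all instances, and all labels other than $y_i$. Changing $y_i$ changes nothing that the learner sees before it answers request $i$. Suppose that, given some latent variables, the instances are fixed and the labels are independent. Then we may replace $y_i$ by its conditional mean in $\E[y_i\hat y_i]$.

\textbf{Few requests are held for long.} Consider disjoint intervals of $n$ rounds in $\{1,\dots,T\}$. Call the first $\lceil n/2\rceil$ requests of each interval \emph{early}. Call an early request \emph{held} if it is still pending at the end of its interval. A held request is counted in $Q_t$ for more than $n/2$ rounds $t\le T$. By \eqref{eq:budget},
\begin{equation}\label{eq:held}
\E[\text{number of held requests}]\le 2BT/n .
\end{equation}

\subsection{The delay term}\label{app:delayterm}

Let $m=\lfloor T/(\tau d)\rfloor\ge1$, so that $T\le2\tau dm$. Each phase consists of $m$ blocks of $\tau$ requests, and the blocks are the intervals in \eqref{eq:held}. Set
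\[
k=\min\bigl\{m,\ (\tau/(32B))^2\bigr\}\ge1,\qquad q=k/m .
\]
Each block $b$ draws an independent variable $s_b$. It equals $1$ and $-1$ with probability $q/2$ each, and $0$ otherwise. Given these variables, the labels are independent. Early requests of block $b$ have mean label $s_b$, and all other requests have mean label zero. Let $Z_j$ be the sum of the $s_b$ in phase $j$, and let $\sigma_j$ be its sign, with $\sigma_j=1$ if $Z_j=0$.

\textbf{The comparator.} We have $\E Z_j^2=k$ and $\E Z_j^4\le k+3k^2\le4k^2$. H\"older's inequality gives
\[
\E|Z_j|\ge\frac{(\E Z_j^2)^{3/2}}{(\E Z_j^4)^{1/2}}\ge\frac{\sqrt k}2 .
\]
Therefore
\begin{equation}\label{eq:comp}
\E\sum_iy_ih_\sigma(x_i)=\lceil\tau/2\rceil\sum_{j=1}^d\E|Z_j|\ge\frac{\tau d\sqrt k}{4}.
\end{equation}

\textbf{The learner.} No label from block $b$ is revealed by the end of that block. The instances seen by then depend only on earlier phases. So everything the learner does up to the end of block $b$ is independent of $s_b$. This includes the decision to hold an early request $i$ of the block, and its answer if it is not held. Hence
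\[
\E[y_i\hat y_i]=\E[s_b\hat y_i]\le\E\bigl[|s_b|\,\mathbf 1\{i\text{ held}\}\bigr]=q\,\Prob(i\text{ held}).
\]
Requests that are not early contribute zero. By \eqref{eq:held} and $\sqrt k\le\tau/(32B)$,
\[
\E\sum_iy_i\hat y_i\le\frac{2qBT}{\tau}\le4Bdk\le\frac{\tau d\sqrt k}{8}.
\]
Subtracting this from \eqref{eq:comp}, the average regret is at least
\begin{equation}\label{eq:lb1}
\frac{\tau d\sqrt k}{8}\ge\min\Bigl\{\frac{\sqrt{\tau dT}}{12},\ \frac{\tau^2d}{256B}\Bigr\}.
\end{equation}

\subsection{The undelayed term}

This term needs its own proof, because a waiting learner sees later instances and these reveal earlier signs of the path.

Let $n=\lfloor T/d\rfloor$. Then $T\le2nd$ and $B\le n/32$, which is the only condition on $B$ used here. Each phase has $n$ requests, and the phases are the intervals in \eqref{eq:held}. Draw $\sigma$ uniformly. Given $\sigma$, the labels are independent, and those in phase $j$ have mean $\gamma\sigma_j$, where $\gamma=1/(6\sqrt n)$. Each request $i$ in phase $j$ contributes
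\[
\E\bigl[y_i(h_\sigma(x_i)-\hat y_i)\bigr]=\gamma\bigl(1-\E[\sigma_j\hat y_i]\bigr)\ge0 .
\]

The Kullback--Leibler divergence between random signs of means $\gamma$ and $-\gamma$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. By Pinsker's inequality, the laws of the labels of phase $j$ under $\sigma_j=1$ and $\sigma_j=-1$ have total variation distance at most $\gamma\sqrt{2n}<1/4$.

Let $i$ be early. Condition on the seed and on the signs and labels of the earlier phases. Then $\hat y_i\mathbf 1\{i\text{ not held}\}$ is a $[-1,1]$-valued function of the labels of phase $j$. Its expected product with $\sigma_j$ is at most the total variation distance, so
\[
\E[\sigma_j\hat y_i]\le\tfrac14+\Prob(i\text{ held}).
\]
There are at least $dn/2$ early requests. By \eqref{eq:held}, at most $4Bd\le dn/8$ of them are held in expectation. The average regret is thus at least
\begin{equation}\label{eq:lb2}
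\gamma\Bigl(\frac34\cdot\frac{dn}2-\frac{dn}8\Bigr)=\frac{d\sqrt n}{24}\ge\frac{\sqrt{dT}}{34}.
\end{equation}
The larger of \eqref{eq:lb1} and \eqref{eq:lb2} is at least $\Psi/512$. This proves Theorem~\ref{thm:main}(a). \qed

\subsection{Proof of Proposition~\ref{prop:existing}}

Use the input of Appendix~\ref{app:delayterm} with $q=1$ and $k=m$.

In case (i), suppose a request is held. Then it and all later requests of its block are pending at the end of the block, which takes more than $\tau/2$ slots. So no request is held, and the learner gains zero. By \eqref{eq:comp}, the regret is at least $\tau d\sqrt m/4$.

In case (ii), the held requests are known in advance. Change their mean labels to zero, so that the learner again gains zero. By \eqref{eq:held} with $B=\tau/32$, at least $3\tau dm/8$ early requests are not held. By symmetry among the blocks of a phase, each of them gives the comparator an expected gain of $\E[s_b\sigma_j]=\E|Z_j|/m\ge1/(2\sqrt m)$. The regret is at least $3\tau d\sqrt m/16$.

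In both cases the claim follows from $\tau d\sqrt m\ge\sqrt{\tau dT/2}$. \qed

\section{Proof of Theorem~\ref{thm:general} (Symmetric Linear Rewards)}\label{app:general}

\subsection{Lower bound}

Fix a learner with $\E Q_t\le B$, and let $n=\lfloor T/\tau\rfloor$. Given a sequence $(x_b,g_b)_{b\le n}$, repeat each pair $\tau$ times and pad with zero rewards.

Let $N_b$ be the expected number of requests of block $b$ that are answered by round $b\tau$. Then $N_b\ge\tau-B$. Let $u_b$ be the expected sum of these answers divided by $N_b$, or a fixed point of $U$ if $N_b=0$. By convexity, $u_b\in U$.

No reward from block $b$ is revealed by round $b\tau$. So $u_b$ is a deterministic function of $x_1,\dots,x_b$ and $g_1,\dots,g_{b-1}$, and it defines an undelayed learner. The expected reward of the original learner on block $b$ is at most
\[
N_b\ip{g_b}{u_b}+(\tau-N_b)\opt(g_b)\le(\tau-B)\ip{g_b}{u_b}+B\,\opt(g_b).
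\]
Each comparator $h$ earns $\tau\ip{g_b}{h(x_b)}$ on the block. Summing over $b$ and taking the supremum over sequences gives worst-case regret at least $\tau V_{B/\tau}(n)$.

\subsection{Upper bound}

Use the schedule of Section~\ref{sec:algorithm} with $L=\lceil\tau/B\rceil$ and $\theta=1/2$. Fix $\varepsilon>0$. Take a fast learner whose guarantee is within $\varepsilon$ of $V_0(T)$, and $\tau$ slow learners whose guarantees are within $\varepsilon$ of $V_p(\lceil T/\tau\rceil)$. Since $0\in\cG$, these guarantees also hold on shorter sequences.

Given the slow prediction $u_i$ and the fast prediction $z_i$, let $(v_i,\mu_i)$ be a saddle point of
\[
\max_{v\in U}\ \min_{\mu\in\cG}\ \ip{\mu}{(1-p)u_i+pv-z_i}.
\]
One exists by the minimax theorem, and we select it by a fixed rule. With $w_i=(1-p)u_i+pv_i$, the two optimality conditions read
\begin{equation}\label{eq:saddle}
\ip{\mu_i}{v_i}=\opt(\mu_i),\qquad \ip{g-\mu_i}{w_i-z_i}\ge0\quad\text{for all }g\in\cG .
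\end{equation}
Answer $v_i$ if the request is deferred, and $u_i$ otherwise. On a training request, feed $(x_i,\mu_i)$ to slow learner $i\bmod\tau$, and feed $(x_i,(g_i-\mu_i)/2)$ to the fast learner. The latter reward is in $\cG$ by symmetry and convexity. The answers are ready in time for the same reason as in Section~\ref{sec:algorithm}.

For any $h\in\cH$, \eqref{eq:saddle} gives
\begin{align*}
\ip{g_i}{h(x_i)-w_i}
&=\ip{g_i-\mu_i}{h(x_i)-w_i}+\ip{\mu_i}{h(x_i)-w_i}\\
&\le\ip{g_i-\mu_i}{h(x_i)-z_i}+\Bigl[\ip{\mu_i}{h(x_i)}-(1-p)\ip{\mu_i}{u_i}-p\,\opt(\mu_i)\Bigr].
\end{align*}
Over the training requests, the first terms sum to at most $2(V_0(T)+\varepsilon)$. The brackets sum to at most $\tau(V_p(\lceil T/\tau\rceil)+\varepsilon)$.

The pair $(u_i,v_i)$ is again independent of $(\xi_i,J)$. As in Step~3 of Appendix~\ref{app:upper}, the regret is therefore at most twice the sum of these two bounds. Let $\varepsilon\to0$, and use \eqref{eq:p} and the monotonicity of $V_p$ in $p$. \qed

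\subsection{Proof of Corollary~\ref{cor:examples}}

We state the bound for exponential weights in a form that also serves for bandits. For a distribution $u$ on $K$ points, let $\mathcal C(u)$ be the set of distributions $v$ with $v\le2u$ coordinatewise.

\begin{lemma}\label{lem:hedge}
Let $p\in[0,1]$ and $n\ge\ln K$. With a suitable learning rate, the exponential weights distributions $u_t$ have the following property. For every sequence of at most $n$ reward vectors $\mu_t$ with entries in an interval of length $2$, and every $a$,
\[
\sum_t\Bigl[\mu_{t,a}-(1-p)\ip{\mu_t}{u_t}-p\max_{v\in\mathcal C(u_t)}\ip{\mu_t}{v}\Bigr]\le\min\Bigl\{\frac{2\ln K}{p},\ 3\sqrt{n\ln K}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $u_{t,a}\propto\exp(\lambda\sum_{s<t}\mu_{s,a})$ with $0<\lambda\le1/2$. Let $\bar\mu_t$ and $\nu_t\le1$ be the mean and the variance of the entries of $\mu_t$ under $u_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
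\[
\ln\sum_au_{t,a}e^{\lambda\mu_{t,a}}\le\lambda\bar\mu_t+\lambda^2\nu_t .
\]
Summing over $t$ gives $\sum_t(\mu_{t,a}-\bar\mu_t)\le(\ln K)/\lambda+\lambda\sum_t\nu_t$.

The vector with entries $u_{t,a}\bigl(1+(\mu_{t,a}-\bar\mu_t)/2\bigr)$ belongs to $\mathcal C(u_t)$ and earns $\bar\mu_t+\nu_t/2$. So the sum in the lemma is at most
\[
\frac{\ln K}\lambda+\Bigl(\lambda-\frac p2\Bigr)\sum_t\nu_t .
\]
Take $\lambda=p/2$ for the first bound, and $\lambda=\frac12\sqrt{(\ln K)/n}$ for the second.
\end{proof}

\textbf{Experts.} Lemma~\ref{lem:hedge} bounds both $V_0(T)$ and $V_p(\lceil T/\tau\rceil)$. (If $n<\ln K$, apply it with horizon $\lceil\ln K\rceil$, which is $O(n)$ because $n\ge d$.) Theorem~\ref{thm:general} then gives $O(\Psi)$.

For the lower bound, let $\cH$ be the class of all sign functions on $d$ points. Assign its members to the $K$ experts, with repetitions. Give each expert $h$ the reward $y_ih(x_i)$. An algorithm for experts then yields a learner for $\cH$ with the same schedule and regret, and Theorem~\ref{thm:main}(a) applies.

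\textbf{The ball.} Online gradient descent gives $V_p(n)\le V_0(n)=O(\sqrt n)$ \citep{zinkevich}. We claim that also $V_p(n)\le2/p$.

Let $r=2/p$ and $\phi(G)=\sqrt{r^2+\|G\|^2}$. When the past rewards sum to $G$, predict $u=G/\phi(G)$. For $\|g\|\le1$,
\[
\phi(G+g)-\phi(G)-\ip gu=\frac{\|g\|^2-\ip gu^2}{\phi(G+g)+\phi(G)+\ip gu}\le\frac{2(\|g\|-\ip gu)}{r}=p\bigl(\opt(g)-\ip gu\bigr).
\]
Summing, and using $\phi(0)=r$ and $\phi(G)\ge\|G\|$, proves the claim. Theorem~\ref{thm:general} gives $O(\Psi)$. For the lower bound, restrict the rewards to one coordinate axis and apply Theorem~\ref{thm:main}(a) to the two constant classifiers. \qed

\section{Proof of Theorem~\ref{thm:bandit} (Bandits)}\label{app:bandit}

\subsection{Lower bound}

Let $d=\lfloor\log_2K\rfloor$ and assign the sign functions on $d$ points to the arms, with losses $\mathbf 1\{h(x_i)\ne y_i\}$. A bandit algorithm yields a classifier with the same schedule and twice the regret. Theorem~\ref{thm:main}(a) gives the second term.

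For the first term we use \citet[Theorem~5.1 and its proof]{auer}. They choose one good arm at random and then draw i.i.d.\ Bernoulli losses. On this input, every ordinary bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ against the good arm.

List the requests in the order in which our learner answers them, breaking ties by index. Given the good arm, the loss vector of each unanswered request is independent of all observations so far. The learner can therefore be simulated by an ordinary bandit algorithm, and the same bound applies.

\subsection{Upper bound}

\textbf{The algorithm.} Use the schedule with $L=\lceil\tau/B\rceil$ and $\theta=1/2$. The slow learners are those of Lemma~\ref{lem:hedge}, with $n=\lceil T/\tau\rceil\ge\ln K$. The fast learner is follow-the-regularized-leader on the simplex with regularizer $-(2/\eta)\sum_a\sqrt{z_a}$ \citep{audibert}, where $\eta=(6T)^{-1/2}$. For any nonnegative loss vectors $c_t$ and any arm $a$, its predictions satisfy
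\begin{equation}\label{eq:tsallis}
\sum_t\bigl(\ip{c_t}{z_t}-c_{t,a}\bigr)\le\frac{2\sqrt K}{\eta}+\eta\sum_t\sum_jz_{t,j}^{3/2}c_{t,j}^2 .
\end{equation}
This is the usual bound by the range of the regularizer plus the stability terms. Each coordinate of a stability term has the form $c(z-z')-(\sqrt z-\sqrt{z'})^2/(\eta\sqrt z)$, which is at most $\eta z^{3/2}c^2$ when $c\ge0$.

Given the slow and fast distributions $u_i$ and $z_i$, let $(v_i,\mu_i)$ be a saddle point, selected by a fixed rule, of
\[
\max_{v\in\mathcal C(u_i)}\ \min_{\mu\in[0,2]^K}\ \ip{\mu}{(1-p)u_i+pv-z_i}.
\]
Put $w_i=(1-p)u_i+pv_i$. Draw $A_i$ from $v_i$ if the request is deferred, and from $u_i$ otherwise. On a training request, form the estimate
\[
\hat\ell_{i,j}=\frac{\ell_{i,j}\,\mathbf 1\{A_i=j\}}{\max\{u_{i,j},\,z_{i,j}/2\}} .
\]
A similar denominator appears in the delay-adapted estimator of \citet{jin}. Feed the loss $\hat\ell_i+\mu_i$ to the fast learner, and the reward $\mu_i$ to slow learner $i\bmod\tau$. The timing is as in Section~\ref{sec:algorithm}.

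\textbf{Step 1: One request.} Let $\mathcal F_{i-1}$ be generated by $\xi_1,\dots,\xi_{i-1}$ and the arms of the training requests before $i$. It determines $u_i,z_i,v_i,\mu_i$, and it is independent of $(\xi_i,J)$. Define $\bar\ell_i=\E[\hat\ell_i\mid\mathcal F_{i-1},\xi_i=1]$. Then $\bar\ell_i\le\ell_i$ coordinatewise.

Let $\delta_i=\sum_j(z_{i,j}-w_{i,j})_+$ be the total variation distance between $z_i$ and $w_i$. Since $\ell_i\in[0,1]^K$ and $w_i\le2u_i$,
\[
\ip{\ell_i}{w_i-z_i}\le\delta_i,\qquad
\ip{\ell_i-\bar\ell_i}{z_i}\le\sum_j(z_{i,j}-2u_{i,j})_+\le\delta_i .
\]
The optimality of $\mu_i$ gives $\ip{\mu_i}{z_i-w_i}=2\delta_i$. Combining these facts, for every arm $a$,
\begin{equation}\label{eq:banditstep}
\ip{\ell_i}{w_i}-\ell_{i,a}\le\Bigl[\ip{\bar\ell_i+\mu_i}{z_i}-(\bar\ell_{i,a}+\mu_{i,a})\Bigr]+\Bigl[\mu_{i,a}-\ip{\mu_i}{w_i}\Bigr].
\end{equation}

\textbf{Step 2: The fast learner.} Given $\mathcal F_{i-1}$ and $\xi_i=1$, the second moment of $\hat\ell_{i,j}$ is at most $2/z_{i,j}$. The conditional mean of $\sum_jz_{i,j}^{3/2}(\hat\ell_{i,j}+\mu_{i,j})^2$ is therefore at most
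\[
4\sum_j\sqrt{z_{i,j}}+8\le12\sqrt K .
\]
By \eqref{eq:tsallis}, the expected sum of the first brackets in \eqref{eq:banditstep} over the training requests is at most $2\sqrt K/\eta+12\eta T\sqrt K\le10\sqrt{KT}$.

\textbf{Step 3: The slow learners.} The distribution $v_i$ maximizes $\ip{\mu_i}{v}$ over $\mathcal C(u_i)$. By Lemma~\ref{lem:hedge}, the second brackets sum over the training requests to at most $\tau\min\{2(\ln K)/p,\,3\sqrt{n\ln K}\}$.

\textbf{Step 4: Averaging.} By the independence in Step~1, $\E\ell_{i,A_i}=\E\ip{\ell_i}{w_i}$. Also, multiplying the left side of \eqref{eq:banditstep} by $\xi_i$ halves its expectation. Using \eqref{eq:p} and $n\le2T/\tau$, the regret is at most
\[
20\sqrt{KT}+\min\Bigl\{\frac{16\,\tau^2\ln K}{B},\ 6\sqrt{2\tau T\ln K}\Bigr\}.
\]
This matches the lower bound up to a universal constant. \qed

\end{document}
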